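\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcounter{hypH}
\newenvironment{hypH}{\refstepcounter{hypH}\begin{itemize}\item[{\bf H\arabic{hypH}}]}{\end{itemize}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fr}{\mathsf{f}}
\newcommand{\mom}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Home advantage in paired comparison models in random environment: minimax rates and the special role of the logistic link}
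\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players with i.i.d.\ strengths, drawn from an unknown distribution on a bounded interval, play a bounded number of games each. The outcomes depend on differences of strengths through a known real-analytic link. We ask how accurately the home advantage and the tie parameter can be estimated.
For a chain of $n$ games without ties, with two games per player, the minimax risk is $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$ when the link is logistic. For every other link it is larger than any negative power of $n$.
For the Gaussian link, with or without ties, the chain identifies the parameters, yet no polynomial minimax rate is possible on any schedule of bounded degree, even an adaptive one.
For the logistic link the upper bound also holds with ties and is attained by a Dirichlet process posterior. Ties restore the rate $n^{-1/2}$ locally in an explicit range of parameters, provided that the strengths lie in a short enough interval.
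\end{abstract}

\section{Introduction}
A paired comparison model has two kinds of parameters. Each player $i$ has a strength $V_i$, and a few parameters are shared by all games. In the simplest case, $i$ wins at home against $j$ with probability
\[
F(V_i-V_j+\gamma)\,,
\]
where the link $F$ is a distribution function and $\gamma$ is the home advantage. The logistic link gives the Bradley-Terry model \cite{BT} and the Gaussian link gives the Thurstone model. A second threshold allows for ties \cite{GD,RK}. The shared parameters can be estimated jointly with the strengths when the number of games per player grows \cite{SQYC,Yan}. When this number is bounded, the strengths are incidental parameters in the sense of Neyman and Scott \cite{NS}.

In a random environment \cite{CDL} the strengths are i.i.d.\ with law $\pi$. Diel, Le Corff and Lerasle \cite{DLL} proposed to learn $\pi$ from a few games per player. Le Corff, Lerasle and Vernet \cite{LLV} obtained posterior concentration rates for $\pi$, in Kullback-Leibler risk, for the chain in which player $i$ meets player $i+1$. Both papers take the law of an outcome given the strengths as known. In the soccer experiment of \cite{LLV}, the home advantage and the tie parameter are first fitted on thirty games per team, and are then treated as known. Conversely, \cite{CM} fits a shared parameter on sparse graphs with a prescribed law for the latent variables. This leaves open whether sparse data determine the shared parameters when $\pi$ is unknown, and at what rate.

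The answer depends drastically on the link. Our main results, for bounded strengths and a real-analytic link, are the following.
\begin{itemize}
\item For the logistic link and the chain without ties, the minimax risk for $\gamma$ lies between $n^{-1/2}e^{\kappa_1\sqrt{\log n}}$ and $n^{-1/2}e^{\kappa_2\sqrt{\log n}}$, with $\kappa_1,\kappa_2>0$ (Theorem~\ref{th:logit}).
\item In the same design, no other link allows a polynomial minimax rate (Theorem~\ref{th:only}).
\item For symmetric links with algebraically independent translates, among them the Gaussian link, polynomial rates remain impossible with ties, with any bounded number of games per player and with adaptive pairing. This holds in every open set of parameters $(\gamma,\pi)$ (Theorem~\ref{th:schedule}).
\end{itemize}
The last obstruction is not a lack of identifiability, since the Gaussian thresholds can be estimated consistently from the chain (Proposition~\ref{prop:ident}). The logistic upper bound covers the model with ties used in \cite{LLV} and is attained by a posterior distribution (Corollary~\ref{cor:posterior}). In part of the parameter space, ties even restore the rate $n^{-1/2}$ (Proposition~\ref{prop:ties}).

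The closest result that we know of is due to Chamberlain \cite{Cha}. In a two-period binary panel whose individual effects may depend arbitrarily on the covariates, he showed that only the logistic link allows estimation at the parametric rate; see \cite{DDM} for longer panels. On networks, logistic fixed effects can be eliminated along short cycles \cite{BD,Gra}. The present problem differs in two ways. First, the chain has no cycle, and with unrestricted fixed effects $\gamma$ would be confounded with a linear trend in the strengths. Second, our lower bounds must be realized by i.i.d.\ strengths on a graph which does not split into independent clusters of fixed size.

The proofs for the chain rest on the generating function of winning streaks, a classical tool for one-dependent processes \cite{BDF}. It is a ratio of two Fredholm determinants, whose zeros are proportional when the link is logistic. To construct laws $\pi$ with prescribed zeros we use the self-duality of Cauchy matrices. This idea goes back to Ruijsenaars \cite{Rui}, and its symmetric case is the involution of Pushnitski and Treil \cite{PT}. For general schedules, a change of $\gamma$ is rewritten as a signed population of rare players. This population is then imitated by a genuine one, using the argument of Erd\H{o}s, Lov\'asz and Spencer \cite{ELS} for the independence of subgraph densities and a polymer estimate \cite{Dob,KP}.

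Section~\ref{sec:setting} defines the model. Section~\ref{sec:main} states the results and treats the usual links. The proofs are in the appendices.

\section{Setting}\label{sec:setting}
Fix $b>0$ and $L\geqslant1$. Let $\Pi$ be the set of probability measures on $[-b,b]$, with the weak topology. Let $\Gamma\subset\{\gamma\in\R^L:\gamma_1>\dots>\gamma_L\}$ be a product of compact intervals of positive length, and let $|\cdot|$ be the maximum norm. The strengths $V_i$ are i.i.d.\ with law $\pi\in\Pi$. Given the strengths, the games are independent, with outcomes in $\cX=\{0,\dots,L\}$. If the home player has strength $v$ and the visitor has strength $w$, the law $\K_\gamma(\cdot,v,w)$ of the outcome is defined by
\begin{equation}\label{eq:model}
\sum_{x\geqslant \ell}\K_\gamma(x,v,w)=F(v-w+\gamma_\ell)\,,\qquad 1\leqslant \ell\leqslant L\,.
\end{equation}
The case $L=1$ is the model without ties. The \emph{logistic link} is $F(t)=(1+e^{-t})^{-1}$. With this link, $L=2$ and $\gamma=(\log(\alpha\theta),\log(\alpha/\theta))$, one recovers the model of \cite[Section~4.2]{LLV}, with home advantage $\alpha$ and tie parameter $\theta$. The following condition is in force throughout.
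\begin{hypH}\label{H:an}
$F$ is a known distribution function which is real-analytic on $\R$.
\end{hypH}
Such a link is strictly increasing. Hence there is $\nu>0$ such that $\K_\gamma(x,v,w)\geqslant\nu$ for all $x\in\cX$, $\gamma\in\Gamma$ and $v,w\in[-b,b]$.

In the \emph{chain}, one observes $X_{1:n}=(X_1,\dots,X_n)$, where $X_i$ is the outcome of the game that player $i$ hosts against player $i+1$. Blocks of observations separated by at least one game are independent. The law of the observations is written $\bP_{\gamma,\pi}$, and the minimax risk is
\[
\risk_n=\inf_{\hat\gamma}\ \sup_{(\gamma,\pi)\in\Gamma\times\Pi}\E_{\gamma,\pi}\,|\hat\gamma(X_{1:n})-\gamma|\,.
\]

A \emph{schedule of degree $d$} on $N$ players is a possibly randomized rule which, given the games played so far and their outcomes, either stops or selects the next ordered pair of distinct players. No player may play more than $d$ games. A pair may meet several times. The observation is a \emph{record} $H$, that is, a list of triples $e=(i_e,j_e,x_e)$ giving the host, the visitor and the outcome. Up to an additive term which does not depend on $(\gamma,\pi)$, its loglikelihood is
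\[
\mathcal L_H(\gamma,\pi)=\log\int\prod_{e\in H}\K_\gamma(x_e,v_{i_e},v_{j_e})\,\pi^{\otimes N}(\rmd v)\,.
\]
Constants $C$ may change from line to line. They never depend on $n$ or $N$.

\section{Minimax and posterior concentration rates}\label{sec:main}
\subsection{Main results}
We begin with the chain. Define the streak probabilities and their generating functions by
\[
s_{\ell,k}(\gamma,\pi)=\bP_{\gamma,\pi}(X_1\geqslant\ell,\dots,X_k\geqslant\ell)\,,\qquad
G_\ell(z)=1+z+\sum_{k\geqslant1}s_{\ell,k}(\gamma,\pi)z^{k+1}\,.
\]
Let $m_n=\lceil(\log n/|\log\tanh b|)^{1/2}\rceil$. Take $\lfloor n/(m_n+1)\rfloor$ independent blocks of $m_n$ consecutive games, and let $\hat s_{\ell,k}$ be the proportion of blocks whose first $k$ outcomes are at least $\ell$. The estimator $\hat\gamma_n$ is the first component of a minimizer over $\Gamma\times\Pi$ of
\[
\max_{\ell\leqslant L,\ k\leqslant m_n}|\hat s_{\ell,k}-s_{\ell,k}(\gamma,\pi)|\,.
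\]
Its consistency follows from total positivity.
\begin{hypH}\label{H:tp}
For all $k$, all $v_1<\dots<v_k$ and all $w_1<\dots<w_k$, the matrices $(F(v_i-w_j))$ and $(1-F(v_i-w_j))$ have nonnegative determinants.
\end{hypH}

\begin{proposition}\label{prop:ident}
Under H\ref{H:tp}, for all $(\gamma,\pi)\in\Gamma\times\Pi$, the function $G_\ell$ extends meromorphically to $\mathbb C$, and $F(\gamma_\ell)$ is the sum of the reciprocals of its poles, counted with multiplicity. Moreover, $\hat\gamma_n$ is uniformly consistent, so that $\risk_n\to0$.
\end{proposition}
\begin{proof}See Section~\ref{pf:ident}.\end{proof}

For the logistic link the first pole and the first zero of $G_\ell$ already determine $\gamma_\ell$. This gives a much stronger statement.
\begin{proposition}\label{prop:stab}
Let $F$ be the logistic link. There is $C$ such that, for all $(\gamma,\pi),(\tilde\gamma,\tilde\pi)\in\Gamma\times\Pi$ and all $m\geqslant1$,
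\[
|\gamma-\tilde\gamma|\leqslant C^m\max_{\ell\leqslant L,\ k\leqslant m}|s_{\ell,k}(\gamma,\pi)-s_{\ell,k}(\tilde\gamma,\tilde\pi)|+C(\tanh b)^{m^2/2}\,.
\]
\end{proposition}
\begin{proof}See Section~\ref{pf:stab}.\end{proof}

\begin{theorem}\label{th:logit}
Let $F$ be the logistic link. There are $\kappa_1,\kappa_2>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item[(i)] For any $L\geqslant1$, $\ \sup_{\Gamma\times\Pi}\E_{\gamma,\pi}|\hat\gamma_n-\gamma|\leqslant n^{-1/2}e^{\kappa_2\sqrt{\log n}}$.
\item[(ii)] If $L=1$, then $\risk_n\geqslant n^{-1/2}e^{\kappa_1\sqrt{\log n}}$.
\end{enumerate}
The constants depend only on $b$ and $\Gamma$.
\end{theorem}
\begin{proof}See Section~\ref{pf:logit}.\end{proof}

Without ties, the price of not knowing $\pi$ is thus larger than any power of $\log n$ and smaller than any power of $n$. A standard nonparametric prior achieves a rate of the same form.
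\begin{corollary}\label{cor:posterior}
Let $F$ be the logistic link and $L\geqslant1$. Under the prior $\mu$, let $\gamma$ have a density bounded away from zero on $\Gamma$. Let $\pi$ be an independent Dirichlet process on $[-b,b]$ whose base measure has a density bounded away from zero. Then, for some $\kappa>0$,
\[
\sup_{(\gamma_\star,\pi_\star)\in\Gamma\times\Pi}\E_{\gamma_\star,\pi_\star}\Big[\mu\Big(|\gamma-\gamma_\star|>n^{-1/2}e^{\kappa\sqrt{\log n}}\,\Big|\,X_{1:n}\Big)\Big]\longrightarrow0\,.
\]
\end{corollary}
\begin{proof}See Section~\ref{pf:posterior}.\end{proof}

The existence of a polynomial rate characterizes the Bradley-Terry model.
\begin{theorem}\label{th:only}
Let $L=1$. If $\log(F/(1-F))$ is not an affine function, then $n^\kappa\risk_n\to\infty$ for every $\kappa>0$. Consequently, $\risk_n=O(n^{-\kappa})$ for some $\kappa>0$ if and only if $F$ is logistic up to location and scale.
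\end{theorem}
\begin{proof}See Appendix~\ref{pf:only}.\end{proof}

We now turn to general schedules. For the logistic link, a better schedule removes the loss in Theorem~\ref{th:logit}. Indeed, if $X$ and $X'$ are the outcomes of a game and of its return game, then for every $\pi$,
\[
\bP_{\gamma,\pi}(X\geqslant\ell,X'\geqslant\ell)=e^{2\gamma_\ell}\,\bP_{\gamma,\pi}(X<\ell,X'<\ell)\,.
\]
This is the usual conditional logit identity, and disjoint pairs of players give the rate $N^{-1/2}$. Under the next condition, no schedule of bounded degree gives any polynomial rate.
\begin{hypH}\label{H:free}
$F(-t)=1-F(t)$ for all $t$. For all distinct real numbers $t_1,\dots,t_k$, the functions $F(\cdot+t_1),\dots,F(\cdot+t_k)$ are algebraically independent over $\R$.
\end{hypH}

\begin{proposition}\label{prop:mimic}
Assume H\ref{H:free}. Let $\cO$ be a nonempty open subset of $\Gamma\times\Pi$ and let $d,s\geqslant1$. There is $C$ such that, for every small enough $\eps>0$, the set $\cO$ contains two points $(\gamma,\pi)$ and $(\tilde\gamma,\tilde\pi)$ with $|\gamma-\tilde\gamma|\geqslant\eps/C$ and
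\[
|\mathcal L_H(\gamma,\pi)-\mathcal L_H(\tilde\gamma,\tilde\pi)|\leqslant CN\eps^{s+1}
\]
for every $N$ and every record $H$ on $N$ players with at most $d$ games per player.
\end{proposition}
\begin{proof}See Section~\ref{pf:mimic}.\end{proof}

\begin{theorem}\label{th:schedule}
Assume H\ref{H:free} and let $L,d\geqslant1$. For every nonempty open set $\cO\subset\Gamma\times\Pi$ and every $\kappa>0$, there is $c>0$ such that, for all $N$, all schedules of degree $d$ on $N$ players and all estimators $\hat\gamma$,
\[
\sup_{(\gamma,\pi)\in\cO}\E_{\gamma,\pi}|\hat\gamma-\gamma|\geqslant cN^{-\kappa}\,.
\]
Moreover, for any sequence of such schedules and estimators, the points $(\gamma,\pi)$ at which the risk is $O(N^{-\kappa})$ for some $\kappa>0$ form a meagre subset of $\Gamma\times\Pi$.
\end{theorem}
\begin{proof}See Section~\ref{pf:schedule}.\end{proof}

All the lower bounds use finitely supported laws $\pi$. They do not apply to smaller models defined by smoothness bounds on a density of $\pi$.

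\subsection{Examples of link functions}
\paragraph{The Gaussian link}
\begin{corollary}\label{cor:gauss}
The standard Gaussian distribution function $\Phi$ satisfies H\ref{H:an}, H\ref{H:tp} and H\ref{H:free}. Hence, in the Thurstone model with or without ties, $\gamma$ can be estimated uniformly consistently from the chain, but no schedule of bounded degree gives a polynomial minimax rate.
\end{corollary}
\begin{proof}
Let $\varphi=\Phi'$. Then $\Phi(v-w)=\int\varphi(v-t)\mathbf 1_{t\geqslant w}\rmd t$ and $1-\Phi(v-w)=\int\varphi(v-t)\mathbf 1_{t\leqslant w}\rmd t$. The Gaussian kernel and the two indicator kernels are totally nonnegative, and this property is preserved by composition \cite{Kar}. This gives H\ref{H:tp}.

For H\ref{H:free} we use Ostrowski's theorem \cite{Ost}. Let $\mathcal K\supset\mathbb C$ be a field of meromorphic functions which is closed under differentiation. If some functions with derivatives in $\mathcal K$ are algebraically dependent over $\mathcal K$, then a nontrivial linear combination of them, with constant coefficients, belongs to $\mathcal K$.

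Take $\mathcal K=\mathbb C(t,\varphi(t+t_1),\dots,\varphi(t+t_k))$. A nonzero element of $\mathcal K$ is a ratio of finite sums of terms $P(t)e^{Q(t)}$, where $P,Q$ are polynomials and $Q$ is real. As $t\to-\infty$, it therefore equals $R(t)e^{Q(t)}(1+O(e^{-\eta|t|}))$ for some rational function $R$, some real polynomial $Q$ and some $\eta>0$. A nontrivial linear combination of the $\Phi(t+t_j)$ equals a nonzero multiple of one of them, up to a factor $1+O(e^{-\eta|t|})$. Suppose that it belongs to $\mathcal K$. Since $\Phi(t)/\varphi(t)\sim|t|^{-1}$, the ratio $\Phi/\varphi$ then differs from a rational function by an exponentially small term. This is impossible, because its asymptotic expansion $\sum_{j\geqslant0}(-1)^j(2j-1)!!\,|t|^{-2j-1}$ diverges.
\end{proof}

\paragraph{The logistic link with ties}
The restriction $L=1$ in Theorem~\ref{th:logit}(ii) cannot be removed.
\begin{proposition}\label{prop:ties}
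Let $F$ be the logistic link, $L=2$ and $\gamma^0_1>\gamma^0_2$. Let $P_x=\K_{\gamma^0}(x,0,0)$, $x=0,1,2$, be the probabilities of a loss, a tie and a win between equal players. Assume that $P_0,P_2<1/2$ and
\begin{equation}\label{eq:ties}
\sqrt{P_2(1-2P_0)}+\sqrt{P_0(1-2P_2)}>\sqrt{P_1}\,.
\end{equation}
If $b$ is small enough and $\Gamma$ is a small enough neighbourhood of $\gamma^0$, then $\risk_n=O(n^{-1/2})$.
\end{proposition}
\begin{proof}See Section~\ref{pf:ties}.\end{proof}
For instance, \eqref{eq:ties} holds for $(P_0,P_1,P_2)=(0.27,0.28,0.45)$. When $\alpha=1$ it reads $1<\theta<3$. Outside the scope of Proposition~\ref{prop:ties}, we do not know whether Theorem~\ref{th:logit}(i) is sharp in the presence of ties.

\appendix

\section{Proofs for the upper bounds and the logistic link}
The following notation is used in Appendices A, \ref{pf:only} and \ref{app:spec}. Fix $\ell$ and $(\gamma,\pi)$. On $\mathrm L^2(\pi)$, let $T_1$ and $J$ be the integral operators with kernels $F(v-w+\gamma_\ell)$ and $1$, and let $T_0=J-T_1$. Set
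\[
D_1(z)=\det(I-zT_1)\,,\qquad D_0(z)=\det(I+zT_0)\,.
\]
A tilde refers to a second parameter $(\tilde\gamma,\tilde\pi)$, and
\[
\W=D_0\tilde D_1-\tilde D_0D_1\,.
\]
The properties of these objects are proved in Appendix~\ref{app:spec}. All lower bounds end with Le Cam's two-point inequality: if the Kullback-Leibler divergence between the two laws of the data is at most $1/2$, then every estimator has risk at least $|\gamma-\tilde\gamma|/4$ at one of the two parameters.

\subsection{Proof of Proposition~\ref{prop:ident}}\label{pf:ident}
By Lemma~\ref{lem:spec}, $G_\ell=D_0/D_1$, the zeros of $D_1$ are positive and those of $D_0$ are negative. The poles of $G_\ell$ are therefore exactly the reciprocals of the nonzero eigenvalues of $T_1$, and these eigenvalues sum to $F(\gamma_\ell)$. In particular, the streak probabilities determine $\gamma$.

By Hoeffding's inequality, for large $n$ and uniformly in $(\gamma,\pi)$, the minimizer $(\hat\gamma_n,\hat\pi_n)$ satisfies
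\begin{equation}\label{eq:hoeff}
\bP_{\gamma,\pi}\Big(\max_{\ell\leqslant L,\ k\leqslant m_n}|s_{\ell,k}(\hat\gamma_n,\hat\pi_n)-s_{\ell,k}(\gamma,\pi)|>2n^{-1/2}\log^2n\Big)\leqslant e^{-\log^3n}\,.
\end{equation}
The $s_{\ell,k}$ are continuous, and the set of pairs of parameters with $|\gamma-\tilde\gamma|\geqslant\eps$ is compact. So, for some $m$, $\max_{\ell\leqslant L,\,k\leqslant m}|s_{\ell,k}-\tilde s_{\ell,k}|$ is bounded away from zero on this set. As $m_n\to\infty$, \eqref{eq:hoeff} gives uniform consistency.

\subsection{Proof of Proposition~\ref{prop:stab}}\label{pf:stab}
Fix $\ell$. Let $\tau=\tanh b$, $r=1/\nu$ and $\eps=\max_{k\leqslant m}|s_{\ell,k}-\tilde s_{\ell,k}|$. We first bound $\W$ on the disc $|z|\leqslant r$, using Lemma~\ref{lem:spec}(iii). Since $\W=(G_\ell-\tilde G_\ell)D_1\tilde D_1$, its Taylor terms of degree at most $m+1$ contribute at most $\eps mr^{m+1}e^{2r}$. By the definition of $\W$ and the inequality $i(i-1)+(j-i)(j-i-1)\geqslant j(j-2)/2$, its $j$th coefficient is at most $2^{j+1}\tau^{j(j-2)/2}/j!$ in modulus. Summing this bound over $j\geqslant m+2$ gives
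\begin{equation}\label{eq:Wup}
\sup_{|z|\leqslant r}|\W(z)|\leqslant e^{2r}\big(\eps mr^{m+1}+2\tau^{m^2/2}\big)\,.
\end{equation}

Let $\Lambda_x$ be the largest eigenvalue of $T_x$. Suppose for instance that $\Lambda_1\geqslant\tilde\Lambda_1$, and let $z=1/\Lambda_1\leqslant r$. Then $D_1(z)=0$ and $D_0(z)\geqslant1$. By Lemma~\ref{lem:spec}, the other eigenvalues $\tilde\lambda$ of $\tilde T_1$ satisfy $0\leqslant\tilde\lambda z\leqslant1-\nu$, and their sum is at most $1$. Since $1-t\geqslant e^{-t/\nu}$ on $[0,1-\nu]$,
\[
|\W(z)|\geqslant\tilde D_1(z)\geqslant e^{-1/\nu^2}\,(1-\tilde\Lambda_1/\Lambda_1)\,.
\]
The same argument at $z=-1/\max(\Lambda_0,\tilde\Lambda_0)$ applies to $\Lambda_0$. Hence $|\Lambda_x-\tilde\Lambda_x|\leqslant e^{1/\nu^2}\sup_{|z|\leqslant r}|\W|$ for $x=0,1$. By Lemma~\ref{lem:spec}, $\gamma_\ell=\log(\Lambda_1/\Lambda_0)$ and $\Lambda_x\geqslant\nu$, so the claim follows from \eqref{eq:Wup}.

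\subsection{Proof of Theorem~\ref{th:logit}}\label{pf:logit}
\paragraph{Upper bound}
The choice of $m_n$ gives $(\tanh b)^{m_n^2/2}\leqslant n^{-1/2}$. By Proposition~\ref{prop:stab} and \eqref{eq:hoeff}, for large $n$,
\begin{equation}\label{eq:dev}
\sup_{\Gamma\times\Pi}\bP_{\gamma,\pi}\Big(|\hat\gamma_n-\gamma|>n^{-1/2}e^{C\sqrt{\log n}}\Big)\leqslant e^{-\log^3n}\,.
\end{equation}
As $\Gamma$ is bounded, this proves (i).

\paragraph{Lower bound}
Fix $\gamma\neq0$ in the interior of $\Gamma$. The model is invariant under $(X,V,\gamma)\mapsto(1-X,-V,-\gamma)$, so we may assume that $\gamma>0$. Put $a=e^{-\gamma}<1$ and $p=1/(1+a)>1/2$. Choose $r$ and $r_1$ such that
\[
2<\{p(1-p)\}^{-1/2}<r<r_1<(1-p)^{-1}\,.
\]
Let $q\leqslant1/16$ be a constant to be chosen below. Let $\lambda_1,\dots,\lambda_m$ be the geometric sequence with ratio $q$ and sum $p$, and set $D(z)=\prod_i(1-\lambda_iz)$. Let $\tilde a=a-\delta$ with $0<\delta\leqslant a/2$. In this proof, $C$ does not depend on $m$ or $\delta$.

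\emph{An exact solution.} For $|z|\leqslant r_1$, we have $|D(-az)|\geqslant1-apr_1=1-(1-p)r_1>0$, while $D$ and its derivative are bounded by $e^{r_1}$. In the product
\[
U(z)=\prod_{j\geqslant0}\frac{D(-\tilde a z_j)}{D(-az_j)}\,,\qquad z_j=(-\tilde a)^jz\,,
\]
the $j$th factor is therefore $1+O(\delta a^j)$. So $U$ is analytic on this disc and $|U-1|\leqslant C\delta$ there. Since $U(z)D(-az)=D(-\tilde az)U(-\tilde az)$, the function $E=DU$ satisfies
\begin{equation}\label{eq:exact}
D(-az)E(z)=E(-\tilde az)D(z)\,.
\end{equation}
We have $E(0)=1$, and the linear terms of \eqref{eq:exact} give $-(1+\tilde a)E'(0)=(1+a)p=1$.

\emph{Truncation.} Let $\tilde D$ be the Taylor polynomial of degree $m$ of $E$. Its coefficients are real. The $j$th coefficient of $E-D$ is at most $C\delta r_1^{-j}$ in modulus, and $D$ has degree $m$. Hence
\begin{equation}\label{eq:trunc}
\sup_{|z|\leqslant r}|\tilde D(z)-E(z)|\leqslant C\delta(r/r_1)^m\,,\qquad|\tilde D(z)-D(z)|\leqslant C\delta\max(1,|z|)^m\quad(z\in\mathbb C)\,.
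\end{equation}
At the two points $1/(2\lambda_k)$ and $2/\lambda_k$, the polynomial $D$ has opposite signs. Its modulus there is at least $1/3$: the factors with $i<k$ have modulus at least $1$, the $k$th has modulus at least $1/2$, and the product of the others is at least $1-2q/(1-q)$. All these points lie in $[0,q^{-m}]$. Thus, if
\begin{equation}\label{eq:small}
C\delta q^{-m^2}<1/3\,,
\end{equation}
then $\tilde D(z)=\prod_{k=1}^m(1-\tilde\lambda_kz)$ with $\lambda_k/2<\tilde\lambda_k<2\lambda_k$. In particular $\tilde\lambda_{k+1}\leqslant4q\tilde\lambda_k$, and $(1+\tilde a)\sum_k\tilde\lambda_k=1$.

\emph{Conclusion.} Let $\tilde\gamma=-\log\tilde a$. Lemma~\ref{lem:inverse} provides laws $\pi$ and $\tilde\pi$ for which $D_1=D$ and $\tilde D_1=\tilde D$. Their atoms satisfy $|e^v-1|\leqslant32\sqrt q/a$. We can thus fix $q$ so small that, for all small $\delta$, both parameters belong to $\Gamma\times\Pi$ and satisfy the assumption of Lemma~\ref{lem:KL}. By Lemma~\ref{lem:spec}(iii), $\W(z)=D(-az)\tilde D(z)-\tilde D(-\tilde az)D(z)$. By \eqref{eq:exact} and \eqref{eq:trunc}, $|\W|\leqslant C\delta(r/r_1)^m$ on $|z|\leqslant r$. Lemma~\ref{lem:KL} then bounds the divergence between the two laws of $X_{1:n}$ by $Cn\delta^2(r/r_1)^{2m}$. Take
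\[
m=\Big\lfloor\Big(\frac{\log n}{4\log(1/q)}\Big)^{1/2}\Big\rfloor\,,\qquad\delta=\delta_0\,n^{-1/2}(r_1/r)^m\,,
\]
with $\delta_0$ so small that this bound is at most $1/2$. Since $q^{-m^2}\leqslant n^{1/4}$, condition \eqref{eq:small} holds for large $n$. Finally $|\gamma-\tilde\gamma|\geqslant\delta$, so that $\risk_n\geqslant\delta/4$. This proves (ii).

\subsection{Proof of Corollary~\ref{cor:posterior}}\label{pf:posterior}
The prior mass is bounded below by moment matching, as in \cite{GV}. Let $\mathcal G$ be the set of functions $\K_{\gamma_\star}(x,u,\cdot)$, $\K_{\gamma_\star}(x',\cdot,w)$ and $\K_{\gamma_\star}(x,u,\cdot)\K_{\gamma_\star}(x',\cdot,w)$, with $x,x'\in\cX$ and $u,w\in[-b,b]$. These functions are analytic and uniformly bounded on a fixed complex neighbourhood of $[-b,b]$. On $[-b,b]$ they are therefore uniformly Lipschitz, and within $1/n$ of polynomials of degree $C\log n$. By Carath\'eodory's theorem, some law in $\Pi$ with $M\leqslant C\log n$ atoms has the same moments as $\pi_\star$ up to this degree.

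Write both this law and $\pi$ in stick-breaking form. Let $S_n$ be the event that $|\gamma-\gamma_\star|\leqslant1/n$, and that the first $M$ atoms and the first $M$ stick fractions of $\pi$ are within $n^{-2}$ of those of this law. These $2M+1$ conditions are independent under $\mu$, and each has probability at least $n^{-C}$. Thus $\mu(S_n)\geqslant e^{-C\log^2n}$.

On $S_n$, we have $|\int g\,\rmd(\pi-\pi_\star)|\leqslant C/n$ for all $g\in\mathcal G$, and $g\geqslant\nu^2$. Replace $\pi_\star$ by $\pi$ one player at a time, and then $\gamma_\star$ by $\gamma$ one game at a time. Each step multiplies the likelihood by $1+O(1/n)$. So the likelihood ratio is at least $e^{-C}$ on $S_n$, whatever the data.

Let $\eps_n=n^{-1/2}e^{\kappa\sqrt{\log n}}$ and $A_n=\{|\hat\gamma_n-\gamma_\star|\leqslant\eps_n/2\}$. For large $\kappa$, Fubini's theorem and \eqref{eq:dev} bound the expectation in the statement by
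\[
\bP_{\gamma_\star,\pi_\star}(A_n^c)+\frac{e^C}{\mu(S_n)}\sup_{|\gamma-\gamma_\star|>\eps_n,\ \pi\in\Pi}\bP_{\gamma,\pi}(A_n)\leqslant e^{C\log^2n-\log^3n}\,.
\]

\subsection{Proof of Proposition~\ref{prop:ties}}\label{pf:ties}
Let $p_\ell=F(\gamma_\ell^0)$. For $u=(1-t,t)$, define two functions on $\cX$ by
\[
f_u(x)=\sum_{\ell=1}^2\frac{u_\ell}{p_\ell}\mathbf 1_{x\geqslant\ell}-1\,,\qquad g_{u,\gamma}(x)=\sum_{\ell=1}^2\frac{u_\ell e^{\gamma_\ell}}{p_\ell}\mathbf 1_{x<\ell}-1\,.
\]
Under $(P_x)$, the functions $f_u$ and $g_{u,\gamma^0}$ are centred, with second moments
\[
\frac{1+t^2P_1/P_2}{1-P_0}-1\qquad\text{and}\qquad\frac{1+(1-t)^2P_1/P_0}{1-P_2}-1\,.
\]
By \eqref{eq:ties}, both are less than $1$ for $t$ in a nonempty open interval. Fix two such values of $t$, and $\rho<1$ such that the four second moments are less than $\rho^2$.

Let $\eta\in(0,1-\rho)$ be small. Take small closed polydiscs in $\mathbb C^3$ around these four functions, and then take $b$ and $\Gamma$ small. We may thereby assume that, for all $f$ in the polydiscs, $\gamma\in\Gamma$ and $v,w\in[-b,b]$,
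\[
|\K_\gamma(x,v,w)-P_x|\leqslant\eta\,,\quad\Big|\sum_xf(x)\K_\gamma(x,v,w)\Big|\leqslant\eta\,,\quad\sum_x|f(x)|^2\K_\gamma(x,v,w)\leqslant\rho^2\,,
\]
and that $g_{u,\gamma}$ belongs to the union $\mathcal U$ of the concentric polydiscs of half the radius.

Let $\mom_k(f)=\E_{\gamma,\pi}[f(X_1)\cdots f(X_k)]$. Estimate it by the average $\hat\mom_k(f)$ over $\lfloor(n+1)/(k+1)\rfloor$ independent blocks if $k\leqslant n$, and by $0$ otherwise. Then $\E|\hat\mom_k(f)-\mom_k(f)|\leqslant\rho^k\sqrt{2(k+1)/n}$. The error is a polynomial in $f$, so Cauchy's formula gives the same bound, up to a constant, for its supremum over $\mathcal U$. Hence
\[
\E_{\gamma,\pi}\|\hat\mom-\mom\|\leqslant Cn^{-1/2}\,,\qquad\text{where}\quad\|\mom\|=\sum_{k\geqslant1}(1-\eta)^{-k}\sup_{f\in\mathcal U}|\mom_k(f)|\,.
\]
A minimum distance estimator will have the required risk once we show that $|\gamma-\tilde\gamma|\leqslant C\|\mom-\tilde\mom\|$ for any two parameters.

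For real $f\in\mathcal U$, let $A_f$ be the operator on $\mathrm L^2(\pi)$ with kernel $\sum_xf(x)\K_\gamma(x,v,w)$. Let $\Lambda(f)\in[1-\eta,1+\eta]$ be the Perron eigenvalue of $J+A_f$. Its eigenfunction is proportional to $(\Lambda(f)-A_f)^{-1}1$, and $\mom_k(f)=\langle1,A_f^k1\rangle$. Therefore
\[
\Lambda(f)=1+\sum_{k\geqslant1}\mom_k(f)\Lambda(f)^{-k}\,.
\]
Moreover $|\mom_k(f)|\leqslant\eta^k$ and $|\mom_k(f)-\mom_k(g)|\leqslant k\eta^{k-1}|f-g|$. For small $\eta$, subtracting two such equations gives
\begin{equation}\label{eq:perron}
|\Lambda(f)-\tilde\Lambda(f)|\leqslant2\|\mom-\tilde\mom\|\,,\qquad\Lambda(f)-\Lambda(g)=\sum_xP_x\{f(x)-g(x)\}+O(\eta|f-g|)\,.
\end{equation}
The logistic link satisfies $e^{\gamma_\ell}\{1-F(v-w+\gamma_\ell)\}=e^{w-v}F(v-w+\gamma_\ell)$. So $J+A_{f_u}$ and $J+A_{g_{u,\gamma}}$ are similar, and $\Lambda(f_u)=\Lambda(g_{u,\gamma})$. Likewise $\tilde\Lambda(f_u)=\tilde\Lambda(g_{u,\tilde\gamma})$. The first part of \eqref{eq:perron} now gives $|\Lambda(g_{u,\gamma})-\Lambda(g_{u,\tilde\gamma})|\leqslant4\|\mom-\tilde\mom\|$, and the second part gives
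\[
\Big|\sum_\ell u_\ell e^{-\gamma^0_\ell}(e^{\gamma_\ell}-e^{\tilde\gamma_\ell})\Big|\leqslant4\|\mom-\tilde\mom\|+C\eta|\gamma-\tilde\gamma|\,,
\]
with $C$ independent of $\eta$. The two vectors $u$ are linearly independent and were fixed before $\eta$. Taking $\eta$ small enough completes the proof.

\section{Proof of Theorem~\ref{th:only}}\label{pf:only}
Let $\psi=\log(F/(1-F))$. It is analytic and not affine, so there is $\gamma$ in the interior of $\Gamma$ with $\psi''(\gamma)\neq0$ and $F(\gamma)\neq1/2$. Put $p_x=\K_\gamma(x,0,0)$ for $x=0,1$, and fix $s\geqslant2$. For $v,w\in\R^{s+1}$, define the $(s+1)\times(s+1)$ matrices
\[
S_x=\Big(\K_\gamma(x,v_i,v_j)-\frac{\K_\gamma(x,v_i,0)\K_\gamma(x,0,v_j)}{p_x}\Big)_{i,j}\,,\qquad B^0_x=S_x\diag(w)\,.
\]
Let $\Delta(v,w)$ be the Jacobian determinant, with respect to $w$, of
\[
\Big(\Tr B_1^0,\ \Tr B_0^0,\ \big(\Tr[(B_1^0)^k]-\Tr[(-B_0^0)^k]\big)_{2\leqslant k\leqslant s}\Big)\,.
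\]

\paragraph{The Jacobian is not identically zero}
Fix $v_1$ such that $\psi(\gamma+v_1)+\psi(\gamma-v_1)\neq2\psi(\gamma)$. With $\sigma_x=(S_x)_{11}$, this means exactly that $\sigma_1/p_1\neq\sigma_0/p_0$. Set $v_j=jR$ for $j\geqslant2$ and let $R\to\infty$. Then $S_1$ tends to a lower triangular matrix and $S_0$ to an upper triangular one, with diagonals $(\sigma_x,p_x,\dots,p_x)$. In the limit,
\[
\Tr[(B_x^0)^k]=(\sigma_xw_1)^k+p_x^k\sum_{j\geqslant2}w_j^k\,.
\]
At $w_1=0$, the limit of $\Delta$ is therefore
\[
\pm(p_0\sigma_1-p_1\sigma_0)\prod_{k=2}^sk\{p_1^k-(-p_0)^k\}\prod_{2\leqslant i<j\leqslant s+1}(w_j-w_i)\,.
\]
Since $p_0\neq p_1$, this is nonzero for distinct $w_j$. The function $\Delta$ is real-analytic on $\R^{2s+2}$, so it is nonzero on a dense set. For any $h>0$, we can thus fix distinct $v_j\in(0,h)$ and positive $w^0_j$ with $\Delta(v,w^0)\neq0$. Fix $r>(p_0p_1)^{-1/2}$. Choose $h\leqslant b$ so small that Lemma~\ref{lem:KL} applies, with $p=p_1$, to all laws on $[0,h]$ and all thresholds close to $\gamma$.

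\paragraph{Matching the spectra}
Let $v_0=0$, and consider the parameter
\[
\gamma+\eps t\,,\qquad\pi_{\eps,w}=\Big(1-\eps\sum_jw_j\Big)\delta_0+\eps\sum_jw_j\delta_{v_j}\,.
\]
The matrix of $T_x$ has entries $\K_{\gamma+\eps t}(x,v_i,v_j)\pi_{\eps,w}(\{v_j\})$, $0\leqslant i,j\leqslant s+1$. At $\eps=0$ it has the simple eigenvalue $p_x$, with eigenvector $\phi_i=\K_\gamma(x,v_i,0)/p_x$. This eigenvalue $\Lambda_x$ and its eigenvector $\phi$, normalized by $\phi_0=1$, depend analytically on $(\eps,t,w)$ near $(0,0,w^0)$. On the quotient by $\phi$, the operator $T_x$ acts as $\eps B_x$, where
\[
(B_x)_{ij}=\{\K_{\gamma+\eps t}(x,v_i,v_j)-\phi_i\K_{\gamma+\eps t}(x,0,v_j)\}\,w_j\,,\qquad i,j\geqslant1\,.
\]
In particular $B_x=B_x^0$ at $\eps=0$. Taking traces gives $\Lambda_x=\K_{\gamma+\eps t}(x,0,0)-\eps\Tr B_x$. Hence the map
\[
\Psi(\eps,t,w)=\Big(\frac{\Lambda_1-p_1}\eps,\ \frac{\Lambda_0-p_0}\eps,\ \big(\Tr[B_1^k]-\Tr[(-B_0)^k]\big)_{2\leqslant k\leqslant s}\Big)
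\]
is analytic near $(0,0,w^0)$, and its Jacobian in $w$ at this point is $\Delta(v,w^0)\neq0$. By the implicit function theorem, there is $t_0>0$ such that, for all small $\eps>0$, the equation $\Psi(\eps,t_0,\tilde w)=\Psi(\eps,0,w^0)$ has a positive solution $\tilde w$ close to $w^0$.

Compare the parameters $(\gamma,\pi_{\eps,w^0})$ and $(\gamma+\eps t_0,\pi_{\eps,\tilde w})$. They have the same $\Lambda_1$ and $\Lambda_0$. For both,
\[
D_1(z)=(1-\Lambda_1z)\det(I-\eps zB_1)\,,\qquad D_0(z)=(1+\Lambda_0z)\det(I+\eps zB_0)\,,
\]
and
\[
\log\frac{\det(I+\eps zB_0)}{\det(I-\eps zB_1)}=\sum_{k\geqslant1}\frac{(\eps z)^k}k\big(\Tr[B_1^k]-\Tr[(-B_0)^k]\big)\,.
\]
The terms with $2\leqslant k\leqslant s$ agree by construction. So does the first term, which equals $(1-\Lambda_1-\Lambda_0)z$. Therefore $|\W|\leqslant C\eps^{s+1}$ on $|z|=r$. By Lemma~\ref{lem:KL}, the divergence between the two laws of $X_{1:n}$ is at most $Cn\eps^{2s+2}$. Taking for $\eps$ a small multiple of $n^{-1/(2s+2)}$ gives $\risk_n\geqslant n^{-1/(2s+2)}/C$. As $s$ is arbitrary, the first claim follows. The second claim follows from the first and from Theorem~\ref{th:logit}(i), after an affine change of the thresholds and a rescaling of the strengths.

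\section{Proofs for general schedules}
\subsection{Proof of Proposition~\ref{prop:mimic}}\label{pf:mimic}
Finitely supported laws are dense in $\Pi$. So there are $\gamma$ in the interior of $\Gamma$, a probability vector $(\omega_a)_{a\leqslant M}$ and a nonempty open set of points $u\in(-b,b)^M$ such that $(\gamma,\sum_a\omega_a\delta_{u_a})\in\cO$. We may assume that the $2L$ numbers $\pm\gamma_\ell$ are distinct. The indices $a$ are called \emph{colours}.

A \emph{fragment} is a connected directed multigraph without loops, whose vertices are coloured and whose edges are labelled by $\cX$. It may also have \emph{legs}. A leg is a labelled directed edge between a vertex and a free end, and the free end carries only a colour. Degrees, legs included, are at most $d$. An isolated vertex is a fragment.

A \emph{system} consists of a finite set of types, an array $k(x,t,t')$ with $\sum_xk(x,t,t')=1$, and, for each colour $a$, a reference type and a signed measure $\sigma_a$ on the types. The \emph{value} $\tau(\fr)$ of a fragment $\fr$ is the integral of the product of $k$ over its edges and legs. Here each vertex of colour $a$ is integrated against $\sigma_a$, and each free end receives the reference type of its colour.

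Let $\cF$ be the finite set of isomorphism classes of fragments with at most $s$ vertices and no label $0$, and write $\tau=(\tau(\fr))_{\fr\in\cF}$. Substitute $k(0,\cdot,\cdot)=1-\sum_{x\geqslant1}k(x,\cdot,\cdot)$ and factor over connected components. This shows that the value of any fragment with at most $s$ vertices is a polynomial in $\tau$, and that the polynomial does not depend on the system.

\paragraph{Step 1: the values in $\cF$ can be moved freely}
Consider systems with reference types $o_a$, further types $(a,j)$ for $j\leqslant m$, and $\sigma_a=\sum_jw_{a,j}\delta_{(a,j)}$. Fix the diagonal entries $k(x,t,t)=\K_\gamma(x,0,0)$. Regard $w$, and the entries $k(x,t,t')$ with $x\geqslant1$ and $t\neq t'$, as indeterminates.

First let $m=s$. Giving distinct types to the vertices of $\fr\in\cF$ produces a monomial of $\tau(\fr)$ which is multilinear in $w$ and from which $\fr$ can be read. This monomial occurs in no other $\tau(\fr')$. So no nontrivial linear combination of the $\tau(\fr)$ is independent of $w$. Equivalently, the vectors $\partial\tau/\partial w_{a,j}$ span $\R^{\cF}$ as $(a,j,k,w)$ varies.

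Choose $|\cF|$ of these vectors which form a basis. Place the corresponding systems side by side, with common reference types, and set $k(x,t,t')=0$ for $x\geqslant1$ when $t$ and $t'$ lie in different blocks. Entries between two reference types play no role. Since fragments are connected, $\tau$ is the sum of the contributions of the blocks. Thus, for $m=s|\cF|$, some minor of order $|\cF|$ of $\partial\tau/\partial w$ is a nonzero polynomial in $(k,w)$.

Now give each type $t$ a strength $v_t$, and let $k(x,t,t')=\K_\gamma(x,v_t,v_{t'})$. For $x\geqslant1$ and $t\neq t'$, these functions of $v$ are algebraically independent. Indeed, order the types. By \eqref{eq:model} and the symmetry of $F$, an invertible affine map takes these functions to the functions $F(v_t-v_{t'}\pm\gamma_\ell)$, $t>t'$. Let $t$ be the last type. For generic $(v_{t'})_{t'<t}$, the shifts $\pm\gamma_\ell-v_{t'}$ are distinct. By H\ref{H:free}, a polynomial relation, viewed as a polynomial in the functions which involve $v_t$, has coefficients that vanish identically. Induction on the number of types shows that the relation is trivial.

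The minor is therefore a nonzero real-analytic function of $(v,w)$. Fix a point $(v,w^0)$ where it does not vanish, with all $v_t\in(-b,b)$, with $u=(v_{o_a})_a$ in the open set above, and with $w^0$ positive. Write $\tau_{\tilde\gamma,w}$ for the values in the system with kernel $\K_{\tilde\gamma}$ and weights $w$. By the implicit function theorem, there is $\rho>0$ such that
\begin{equation}\label{eq:open}
|\tilde\gamma-\gamma|\leqslant\rho,\ \ |y-\tau_{\gamma,w^0}|\leqslant\rho\quad\Longrightarrow\quad\tau_{\tilde\gamma,\tilde w}=y\ \text{ for some }\tilde w\text{ with }w^0/2\leqslant\tilde w\leqslant2w^0\,.
\end{equation}
From now on, $\sigma_a$ is the measure with weights $w^0$, and $|\sigma_a|$ is its mass.

\paragraph{Step 2: a change of thresholds as a signed population}
Let $|\tilde\gamma-\gamma|=c\eps$, where $c>0$ is a small constant. Add a copy $o'_a$ of each type $o_a$, with the same strength $u_a$. Define
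\[
k'(x,t,t')=\begin{cases}\K_{\tilde\gamma}(x,v_t,v_{t'})&\text{if }t\in\{o'_a\}_a\text{ and }t'\in\{o_a,o'_a\}_a\,,\\ \K_\gamma(x,v_t,v_{t'})&\text{otherwise.}\end{cases}
\]
Consider the system with array $k'$, reference types $o'_a$ and measures
\[
\sigma'_a=\sigma_a+\eps^{-1}(\delta_{o_a}-\delta_{o'_a})\,.
\]
Let $\tau'$ denote its values, and let $\fr$ be any fragment, with $j$ vertices. Expand $\tau'(\fr)$ according to the set $A$ of vertices which are integrated against the second term of $\sigma_a'$. The term $A=\emptyset$ is $\tau_{\gamma,w^0}(\fr)$.

For $A\neq\emptyset$, fix the types of the vertices outside $A$. The array $k'$ distinguishes $o_a$ from $o'_a$ only for the \emph{host} of a game. The sum over the types in $A$ therefore factorizes over the vertices of $A$. Each such vertex contributes $\eps^{-1}$ times a difference of two products of at most $d$ factors in $[0,1]$, and corresponding factors differ by at most $Cc\eps$. With $w_{\max}=\max_a|\sigma_a|$, it follows that
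\begin{equation}\label{eq:virtual}
|\tau'(\fr)-\tau_{\gamma,w^0}(\fr)|\leqslant(w_{\max}+Cc)^j-w_{\max}^j\,,\qquad|\tau'(\fr)|\leqslant(w_{\max}+Cc)^j\,.
\end{equation}
Fix $c$ so that the first bound is at most $\rho$ for $j\leqslant s$. For small $\eps$, \eqref{eq:open} gives positive weights $\tilde w$ with $\tau_{\tilde\gamma,\tilde w}=\tau'$ on $\cF$. These two systems then give the same value to every fragment with at most $s$ vertices. Let $\tilde\sigma_a$ be the measures with weights $\tilde w$. The values of the isolated vertices show that $|\tilde\sigma_a|=|\sigma_a|$.

\paragraph{Step 3: comparison of the likelihoods}
Identify the types $(a,j)$ with their strengths, and set
\[
\pi=\sum_a\omega_a\frac{\delta_{u_a}+\eps\sigma_a}{1+\eps|\sigma_a|}\,,\qquad\tilde\pi=\sum_a\omega_a\frac{\delta_{u_a}+\eps\tilde\sigma_a}{1+\eps|\sigma_a|}\,.
\]
For small $\eps$, both $(\gamma,\pi)$ and $(\tilde\gamma,\tilde\pi)$ belong to $\cO$. The two likelihoods of $H$ are averages, with the same weights, over the colourings $(a_i)_{i\leqslant N}$ of the players. It is enough to bound the ratio of the terms which correspond to one colouring.

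We have $\delta_{o_a}+\eps\sigma_a=\delta_{o'_a}+\eps\sigma'_a$, and this measure gives no mass to the types $o'_a$. So the term for $(\gamma,\pi)$ can be computed with the array $k'$ and the measures $\delta_{o'_a}+\eps\sigma'_a$. Expand both terms according to the set $S$ of players who are integrated against $\eps\sigma'_a$, respectively $\eps\tilde\sigma_a$. Each term becomes the common positive factor
\[
\prod_i(1+\eps|\sigma_{a_i}|)^{-1}\prod_{e\in H}q_e\,,\qquad q_e=\K_{\tilde\gamma}(x_e,u_{a_{i_e}},u_{a_{j_e}})\geqslant\nu\,,
\]
multiplied by a sum $\Xi(z)=\sum_S\prod_Bz(B)$. The last product runs over the connected components $B$ of $S$ in the graph of $H$. The weight $z(B)$ is $\eps^{|B|}$ times the value of the fragment formed by $B$ and the games which involve $B$, divided by the product of the $q_e$ over these games. The value is $\tau'$ for the first parameter and $\tau_{\tilde\gamma,\tilde w}$ for the second.

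By Step 2, the two families of weights agree when $|B|\leqslant s$. By \eqref{eq:virtual} and $\tilde w\leqslant2w^0$, both satisfy $|z(B)|\leqslant(C\eps)^{|B|}$ for all $B$. For small $\eps$, Lemma~\ref{lem:polymer} bounds the absolute logarithm of the ratio by $CN\eps^{s+1}$.

\subsection{Proof of Theorem~\ref{th:schedule}}\label{pf:schedule}
Choose $s$ with $1/(s+1)\leqslant\kappa$, and apply Proposition~\ref{prop:mimic} with $\eps=\eps_0N^{-1/(s+1)}$. If $\eps_0$ is small, the loglikelihood ratio is at most $1/2$ in absolute value on every record, for every schedule. The two-point inequality gives the first claim.

Given a sequence of schedules and estimators, the risk $r_N(\gamma,\pi)$ is continuous on $\Gamma\times\Pi$, because there are finitely many records for each $N$. For $k\geqslant1$, the set $\{r_N\leqslant kN^{-1/k}\text{ for all }N\}$ is thus closed. By the first claim with $\kappa=1/(2k)$, its interior is empty. The union of these sets contains every point at which the risk decreases polynomially.

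\section{Spectral properties of the chain}\label{app:spec}
We use the theorem of Gantmacher and Krein \cite[Chapter~5]{Pin}. A square matrix whose minors are all nonnegative has nonnegative real eigenvalues. If the minors are all positive, the eigenvalues are positive and simple.

\begin{lemma}\label{lem:spec}
Let $(\gamma,\pi)\in\Gamma\times\Pi$.
\begin{enumerate}
\item[(i)] $T_1$ and $T_0$ are trace class, and their eigenvalues sum to $F(\gamma_\ell)$ and $1-F(\gamma_\ell)$. Moreover, $G_\ell=D_0/D_1$.
\item[(ii)] Under H\ref{H:tp}, the eigenvalues of $T_x$ are nonnegative. The largest one, $\Lambda_x$, is simple and lies in $[\nu,1]$. The others are at most $(1-\nu)\Lambda_x$.
\item[(iii)] The logistic link satisfies H\ref{H:tp}. For this link and $a=e^{-\gamma_\ell}$, $D_0(z)=D_1(-az)$. The $j$th Taylor coefficients of $D_0$ and $D_1$ are at most $(\tanh b)^{j(j-1)}/j!$ in modulus.
\end{enumerate}
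\end{lemma}
\begin{proof}
(i) A smooth kernel $k$ on $[-b,b]^2$ has a smooth periodic extension. Its Fourier series writes the operator as an absolutely convergent sum of operators of rank one. So the operator is trace class, with trace $\int k(v,v)\pi(\rmd v)$. By \cite[Chapter~3]{Sim}, the trace is the sum of the eigenvalues $\lambda_i$, and the Fredholm determinant is
\begin{equation}\label{eq:fred}
\prod_i(1-\lambda_iz)=\sum_{j\geqslant0}\frac{(-z)^j}{j!}\int\det\big(k(v_i,v_l)\big)_{i,l\leqslant j}\,\pi^{\otimes j}(\rmd v)\,.
\end{equation}
Since $J$ has rank one, $D_0(z)=D_1(z)\{1+z\langle1,(I-zT_1)^{-1}1\rangle\}$. It remains to note that $s_{\ell,k}=\langle1,T_1^k1\rangle$.

(ii) If $\pi$ has finite support, the eigenvalues are nonnegative by the Gantmacher-Krein theorem. By Hadamard's inequality, \eqref{eq:fred} is weakly continuous in $\pi$, locally uniformly in $z$. Hurwitz's theorem then extends the claim to all $\pi$. The kernel $k$ of $T_x$ takes values in $[\nu,1]$. So its Perron eigenvalue lies in $[\nu,1]$ and has a positive continuous eigenfunction $\phi$. The Markov kernel $k(v,w)\phi(w)\pi(\rmd w)/(\Lambda_x\phi(v))$ is at least $\nu\phi(w)\pi(\rmd w)/\int\phi\,\rmd\pi$. It therefore contracts oscillations by the factor $1-\nu$, which bounds the other eigenvalues.

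(iii) With $y_i=e^{v_i}$, the kernel of $T_1$ is $y_i/(y_i+ay_l)$. That of $T_0$ is obtained by multiplying it by $ay_l/y_i$, so $T_0$ is similar to $aT_1$. Cauchy's determinant formula gives H\ref{H:tp}, as well as
\[
\det\Big(\frac{y_i}{y_i+ay_l}\Big)_{i,l\leqslant j}=\frac1{(1+a)^j}\prod_{i<l}\frac{a(y_i-y_l)^2}{(y_i+ay_l)(y_l+ay_i)}\,.
\]
Since $(y_i+ay_l)(y_l+ay_i)\geqslant a(y_i+y_l)^2$, each factor of the product is at most $\tanh^2b$. The bounds follow from \eqref{eq:fred}.
\end{proof}

\begin{lemma}\label{lem:KL}
Let $L=1$, $p\in(0,1)$ and $r>\{p(1-p)\}^{-1/2}$. There are $\eta,C>0$, depending only on $p$ and $r$, with the following property. If the kernels of $T_1$ and $\tilde T_1$ are within $\eta$ of $p$ on the supports of $\pi^{\otimes2}$ and $\tilde\pi^{\otimes2}$, then the Kullback-Leibler divergence between the two laws of $X_{1:n}$ is at most $Cn\sup_{|z|=r}|\W(z)|^2$.
\end{lemma}
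\begin{proof}
Let $A=T_1-pJ$ and $c_k=\langle1,A^k1\rangle$. Then $|c_k|\leqslant\eta^k$ and $|\Tr A^k|\leqslant\eta^k$. If $r\eta\leqslant1/2$, the series for the logarithm of $D_A(z)=\det(I-zA)$ gives $|D_A|\geqslant1/2$ on $|z|\leqslant r$. The function $t\mapsto\det(I-zT_1+tzJ)$ is affine. Its value and its slope at $t=p$ give
\[
D_A=D_1+p(D_0-D_1)\,,\qquad D_0-D_1=D_A\sum_{k\geqslant0}c_kz^{k+1}\,.
\]
Thus $\sum_k(c_k-\tilde c_k)z^{k+1}=\W/(D_A\tilde D_A)$, and Cauchy's inequality gives
\begin{equation}\label{eq:ck}
|c_k-\tilde c_k|\leqslant4r^{-k-1}\sup_{|z|=r}|\W(z)|\,.
\end{equation}

Let $\xi_i=(X_i-p)/\{p(1-p)\}$. The density of $X_{1:i}$ with respect to i.i.d.\ Bernoulli$(p)$ variables is
\[
Z_i=\int\prod_{j\leqslant i}\{1+\xi_jA(v_j,v_{j+1})\}\,\pi^{\otimes(i+1)}(\rmd v)\,.
\]
Set $Z_0=Z_{-1}=1$. Expand the product according to the length $k$ of the final run of factors $A$. This gives $Z_i=Z_{i-1}+\sum_{k=1}^ic_k\,\xi_{i-k+1}\cdots\xi_i\,Z_{i-k-1}$. The ratios $\rho_i=Z_i/Z_{i-1}$ therefore satisfy
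\begin{equation}\label{eq:rec}
\rho_i=1+\sum_{k=1}^i\frac{c_k\,\xi_{i-k+1}\cdots\xi_i}{\rho_{i-k}\cdots\rho_{i-1}}\,.
\end{equation}
Let $\zeta=\eta/\min(p,1-p)$. The conditional law of $X_i$ given the past is an average of the kernel, so $|\rho_i-1|\leqslant\zeta$, and similarly for $\tilde\rho_i$. In particular $\E_{\gamma,\pi}[\xi_i^2|X_{1:i-1}]\leqslant(1+\zeta)/\{p(1-p)\}$.

Let $\Delta=\sup_i\|\rho_i-\tilde\rho_i\|_{\mathrm L^2(\bP_{\gamma,\pi})}$, which is finite. Subtracting the two versions of \eqref{eq:rec} yields
\[
\Delta\leqslant\sum_{k\geqslant1}|c_k-\tilde c_k|\,r_0^k+\Delta\sum_{k\geqslant1}\frac{k\zeta^k}{(1-\zeta)^{k+1}}\,,\qquad r_0=\frac1{1-\zeta}\sqrt{\frac{1+\zeta}{p(1-p)}}\,.
\]
For small $\eta$, we have $r_0<r$ and the last sum is at most $1/2$. By \eqref{eq:ck}, $\Delta\leqslant C\sup_{|z|=r}|\W|$. By the chain rule and the bound of each conditional divergence by the $\chi^2$ divergence, the Kullback-Leibler divergence is at most
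\[
\sum_{i=1}^n\E_{\gamma,\pi}\Big[\frac{(\rho_i-\tilde\rho_i)^2}{\rho_i\tilde\rho_i}\Big]\leqslant\frac{n\Delta^2}{(1-\zeta)^2}\,.\qedhere
\]
\end{proof}

The next lemma is the form of the duality of \cite{PT,Rui} that is needed here, together with a bound on the support.
\begin{lemma}\label{lem:inverse}
Let $0<a\leqslant1$ and $0<q\leqslant1/4$. Let $\lambda_1,\dots,\lambda_m>0$ satisfy $\lambda_{i+1}\leqslant q\lambda_i$ and $(1+a)\sum_i\lambda_i=1$. There is a probability measure $\pi$ with $m$ atoms, all in $\{v:|e^v-1|\leqslant8\sqrt q/a\}$, such that the operator with kernel $e^v/(e^v+ae^w)$ on $\mathrm L^2(\pi)$ has the eigenvalues $\lambda_1,\dots,\lambda_m$.
\end{lemma}
\begin{proof}
Let $\Lambda=\diag(\lambda)$, $u=(\sqrt{\lambda_i})_i$ and $Y_{ij}=(1+a)\sqrt{\lambda_i\lambda_j}/(a\lambda_i+\lambda_j)$. Then
\[
Y\Lambda+a\Lambda Y=(1+a)uu^\top\,.
\]
By Cauchy's formula, all minors of $Y$ are positive. Hence $Y=Q\diag(y)Q^{-1}$ with $Q$ real and with distinct $y_i>0$. As $Y_{ii}=1$ and $Y_{ij}\leqslant2q^{|i-j|/2}/a$, Gershgorin's theorem gives $|y_i-1|\leqslant8\sqrt q/a$.

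Put $f=Q^{-1}u$ and $g=Q^\top u$. In the eigenbasis of $Y$, the displayed equation reads
\[
(Q^{-1}\Lambda Q)_{ij}=\frac{(1+a)f_ig_j}{y_i+ay_j}\,.
\]
Since $\Lambda$ is invertible, $f_ig_i\neq0$. This number equals $u^\top P_iu$, where $P_i$ is the $i$th spectral projector of $Y$. Keep $\lambda$ fixed and let $a$ increase to $1$; the normalization of $\lambda$ has not been used so far. The eigenvalues of $Y$ remain simple, so $f_ig_i$ varies continuously and never vanishes. At $a=1$ the matrix $Y$ is symmetric and $u^\top P_iu\geqslant0$. Hence $f_ig_i>0$ for the given $a$.

Set $w_i=(1+a)f_ig_i/y_i>0$. The matrix $(y_iw_j/(y_i+ay_j))_{i,j}$ is diagonally similar to $Q^{-1}\Lambda Q$, so its eigenvalues are the $\lambda_i$. Its trace shows that $\sum_iw_i=(1+a)\sum_i\lambda_i=1$. The measure $\pi=\sum_iw_i\delta_{\log y_i}$ has the required properties.
\end{proof}

\section{A perturbation inequality for polymer sums}
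The induction in the next proof is the classical one for polymer models \cite{Dob,KP}.
\begin{lemma}\label{lem:polymer}
Consider a graph on $N$ vertices with degrees at most $d$. For complex weights $z(B)$, indexed by the nonempty connected sets of vertices, let $\Xi(z)=\sum_S\prod_Bz(B)$. Here $S$ runs over all sets of vertices and $B$ over the connected components of $S$. Let $0<\beta<\beta_d=(3d^22^{d+1})^{-1}$. Assume that $|z(B)|,|\tilde z(B)|\leqslant\beta^{|B|}$ for all $B$, and that $z(B)=\tilde z(B)$ when $|B|\leqslant s$. Then
\[
\big|\log|\Xi(z)|-\log|\Xi(\tilde z)|\big|\leqslant2N(\beta/\beta_d)^{s+1}\,.
\]
\end{lemma}
\begin{proof}
First take any weights with $|z(B)|\leqslant\beta_d^{|B|}$, and let $\Xi_A$ be the sum restricted to $S\subset A$. We show by induction on $|A|$ that $\Xi_A\neq0$ and that $|\Xi_A/\Xi_{A\setminus\{i\}}-1|\leqslant1/2$ for all $i\in A$. If $\bar B$ is the union of $B$ and its neighbours, then
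\[
\Xi_A=\Xi_{A\setminus\{i\}}+\sum_{B:\ i\in B\subset A}z(B)\,\Xi_{A\setminus\bar B}\,.
\]
At most $d^{2k}$ connected sets of size $k$ contain $i$. For each of them, the induction hypothesis gives $|\Xi_{A\setminus\bar B}/\Xi_{A\setminus\{i\}}|\leqslant2^{(d+1)k}$. The relative size of the last sum is therefore at most $\sum_{k\geqslant1}3^{-k}=1/2$, as claimed.

Adding the vertices one at a time defines a logarithm of $\Xi$ which is analytic in the weights and has modulus at most $N$. Apply this to the weights $t^{|B|}z(B)$ and $t^{|B|}\tilde z(B)$, for complex $|t|\leqslant\beta_d/\beta$. The two sums are polynomials in $t$ which agree up to degree $s$. So the difference of their logarithms is analytic in $t$, is bounded by $2N$, and vanishes to order $s+1$ at $t=0$. Schwarz's lemma at $t=1$ gives the result.
\end{proof}

\end{document}
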